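# GUARANTEEING A COUNTERFACTUAL FAIRNESS BUDGET: A SQUARE-ROOT LAW FOR THE PARETO FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relative fairness budget requires each individual's counterfactual prediction gap to be at most a fraction $\epsilon$ of the gap of the Bayes predictor. The optimal predictor under this budget is known, and an error $\eta$ in the counterfactual generator adds only $O(\eta)$ to the risk of its plug-in version. The plug-in predictor, however, need not meet the budget. We ask what it costs to guarantee the budget under every causal model that fits the data and lies within $\eta$ of the fitted one. The answer is governed by the *ties*, the individuals whose Bayes gap is zero. When the Bayes prediction varies along a regular surface of ties, the additional risk has order $\min\{1,\sqrt{\eta/\epsilon}\}$ for $\epsilon$ bounded away from one. We determine the exact leading constant under squared and cross-entropy losses, and give a simple post-processor that attains the optimal order. Three smooth candidate models already force the square-root cost, whereas any two can be satisfied at linear cost. The leading cost falls on individuals for whom the Bayes predictor was already almost fair.

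## 1 INTRODUCTION

Predictions that affect credit, employment or medical care are expected to treat individuals fairly. Counterfactual fairness (CF) expresses this by comparing the prediction for a person with the prediction that person would receive under another value of the sensitive attribute (Kusner et al., 2017). Zhou et al. (2024) identify the most accurate predictor for which the two coincide. Since equality costs accuracy, one often asks only for a proportional reduction of unfairness. Population-level budgets of this kind have been studied for demographic parity (Chzhen & Schreuder, 2022) and for CF with resampled noise (Generali Lince et al., 2026).

Anonymous (2026) makes the proportional promise to every individual. If $\Delta_\phi(u)$ and $\delta(u)$ are the counterfactual gaps of a predictor $\phi$ and of the Bayes predictor at latent state $u$, the requirement is

$$|\Delta_\phi(u)|\le\epsilon|\delta(u)|.$$

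That work derives the Pareto frontier and shows that a generator error $\eta$ raises the risk of a plug-in predictor by $O(\eta)$. It gives no guarantee that the budget survives the error. Zhou et al. (2024) bound the unfairness of their plug-in by an additive $O(\eta)$, but an additive bound does not control the retained fraction of a small gap.

Some generator error is unavoidable, because multivariate mechanisms are in general not identified (Nasr-Esfahany & Kıcıman, 2023). Russell et al. (2017) therefore propose approximate fairness under several causal models at once, and Kilbertus et al. (2019) study sensitivity to confounding. Pairwise constraints are known to become much stronger when chained. They can force causally fair policies to be constant (Nilforoshan et al., 2022). On a finite pool, Shah (2026) gives sharp bounds on how chaining amplifies the largest score change needed to satisfy an uncertain fairness standard. These results do not determine how the Pareto frontier depends on the size of the causal error.

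We study this dependence for the relative budget, requiring it under every observationally equivalent model within distance $\eta$ of the fitted one. Our contributions are as follows:

- We show that, for fixed $\epsilon>0$, the frontier rises by $J(\epsilon)\sqrt\eta+o(\sqrt\eta)$, and identify $J(\epsilon)$ as the value of a variational problem on the surface $\{\delta=0\}$.
- We construct a predictor that meets the budget exactly from an estimated generator and an estimated Bayes predictor. Its dependence on $\eta$ has the optimal order.
- We prove that any two candidate models cost $O(\eta/\epsilon)$, while three smooth models can cost the same order as the entire ambiguity set.

## 2 SETUP

Let $A\in\{0,1\}$ be the sensitive attribute, with $\pi_a=\mathbb P(A=a)>0$. The fitted causal model has a latent variable $U\sim P$, covariates $X=x_A(U)$ and target $Y$, and it reproduces the law of $(X,A,Y)$. Write

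$$\mu_a(u)=\mathbb E[Y\mid X=x_a(u),A=a],\qquad \delta=\mu_1-\mu_0,\qquad \phi_a(u)=\phi(x_a(u),a).$$

All maps are Borel. The letter $C$ denotes constants that may change from line to line.

**Assumption 1.** *(i) $A$ and $U$ are independent, and each $x_a$ is injective. (ii) $P$ has a continuous positive density $p$ on a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. (iii) Each $\mu_a$ is $L$-Lipschitz with values in a compact interval $I$. For cross-entropy loss, $I\subset(0,1)$.*

**Excess risk.** The risk of $\phi$ minus the Bayes risk is

$$\mathcal E(\phi)=\sum_a\pi_a\int B(\mu_a,\phi_a)\,dP,$$

where $B(y,z)=(y-z)^2$ for squared loss and $B(y,z)=D_{\rm KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(z))$ for cross-entropy. In both cases $B(y,z)$ increases as $z$ moves away from $y$. On $I^2$ it is Lipschitz and satisfies $(y-z)^2\le B(y,z)\le C(y-z)^2$.

**Competing causal models.** Let $T$ be a $P$-preserving bijection of $\Omega$. Replace $x_1$ by $x_1\circ T$, and keep the conditional law of $Y$ given $(X,A)$. The new model is invertible and has the same observational law, but it pairs $x_0(u)$ with $x_1(Tu)$. Under this model the budget reads

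$$|\phi_1(Tu)-\phi_0(u)|\le\epsilon\,|\mu_1(Tu)-\mu_0(u)|\quad\text{for almost every }u.\tag{1}$$

Let $\mathcal T_\eta$ consist of all such $T$ with $\sup_u|Tu-u|\le\eta$. When the $x_a$ are bi-Lipschitz, this displacement is comparable to the uniform generator error used by Anonymous (2026).

**Certified predictors.** A predictor is *certified* if it satisfies (1) for every $T\in\mathcal T_\eta$. Let $F_\eta(\epsilon)$ be the infimum of $\mathcal E$ over certified predictors. Projection onto $I$ preserves (1) and does not increase risk, so it suffices to consider $I$-valued predictors.

The curve $F_0$ is the frontier of Anonymous (2026). It is attained by the oracle predictor

$$\phi^\epsilon_0=Q_\epsilon(\mu_0,\mu_1),\qquad \phi_1^\epsilon=\phi_0^\epsilon+\epsilon\delta,$$

where $Q_\epsilon(y_0,y_1)$ minimizes $q\mapsto\pi_0B(y_0,q)+\pi_1B(y_1,q+\epsilon(y_1-y_0))$. At each $u$, this pair has the least cost among all pairs with gap at most $\epsilon|\delta(u)|$.

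**Ties.** Let $\Sigma=\{u\in\Omega:\delta(u)=0\}$. On $\Sigma$, write $m=\mu_0=\mu_1$ and $g=|\nabla\delta|$. Let $S$ denote $(d-1)$-dimensional surface measure.

**Assumption 2.** *The functions $p,\mu_0,\mu_1$ are smooth near $\Omega$, the set $\Sigma$ is nonempty, and $g>0$ on $\Sigma$. Moreover, $S(\Sigma\cap\partial\Omega)=0$ and $\operatorname{dist}(u,\Sigma)\le C|\delta(u)|$ on $\Omega$.*

The last two conditions only exclude degenerate contact with the boundary. They are automatic if $\Sigma$ avoids $\partial\Omega$, or if $\delta$ is affine and changes sign on $\Omega$.

We call a tie *sloped* if it lies in the interior of $\Omega$ and $\nabla\mu_0,\nabla\mu_1$ are linearly independent there. Equivalently, $m$ has a nonzero derivative along $\Sigma$ at that interior point. The existence of a sloped tie is stable under $C^1$ perturbations of $\mu_0,\mu_1$.

## 3 THE CERTIFIED FRONTIER

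Certification reduces to a constraint on nearby pairs:

$$|\phi_1(v)-\phi_0(u)|\le\epsilon\,|\mu_1(v)-\mu_0(u)|.\tag{2}$$

**Proposition 3.1.** *Under Assumption 1, a predictor satisfying (2) whenever $|u-v|\le\eta$ is certified. Conversely, a certified $I$-valued predictor agrees almost everywhere with one satisfying (2) whenever $|u-v|<\eta$.*

At $\epsilon=0$, only constants remain for every $\eta>0$, a collapse of the kind found by Nilforoshan et al. (2022). For $\epsilon>0$ the frontier does converge to $F_0$, and we now find the rate.

Let $\operatorname{clip}(y;z,R)$ be the point of $[z-R,z+R]$ nearest to $y$, and put

$$W(y,z)=\int_{\mathbb R}B\big(y,\operatorname{clip}(y;z,t^2)\big)\,dt.$$

Let $\mathcal H_\epsilon$ be the set of functions $h:\Sigma\to I$ for which there is $\rho>0$ such that

$$|h(s)-h(s')|\le\epsilon|m(s)-m(s')|\quad\text{whenever }|s-s'|\le\rho.$$

**Theorem 3.2 (square-root law).** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1]$. As $\eta\to0$,*

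$$F_\eta(\epsilon)=F_0(\epsilon)+J(\epsilon)\sqrt\eta+o(\sqrt\eta),\qquad 
J(\epsilon)=\sqrt{\frac2\epsilon}\;\inf_{h\in\mathcal H_\epsilon}\int_\Sigma W(m,h)\,\frac{p}{\sqrt g}\,dS.$$

*If $\epsilon<1$ and a sloped tie exists, then $J(\epsilon)>0$. If $m$ is locally constant on $\Sigma$, as it always is when $d=1$, then $F_\eta(\epsilon)-F_0(\epsilon)=O(\eta)$.*

The formula has a geometric interpretation. Nearby ties may be counterfactuals of one another, so a certified predictor must flatten $m$ along $\Sigma$ by the factor $\epsilon$. This creates errors of constant size on $\Sigma$. At distance $x$ from $\Sigma$, a step of length $\eta$ can change the prediction by about $\epsilon gx$. The predictor can therefore recover only $\epsilon gx^2/(2\eta)$ by distance $x$, and the errors fill a layer of width of order $\sqrt{\eta/\epsilon}$.

In simple geometries, the variational problem has one scalar parameter.

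**Proposition 3.3.** *If $\Sigma$ and all level sets of $m$ in $\Sigma$ are connected, the infimum in Theorem 3.2 is attained by $h=\epsilon m+(1-\epsilon)c$ for some $c\in I$.*

### 3.1 REGRESSION TASK: SQUARED LOSS

Here $W(y,z)=\int(|y-z|-t^2)_+^2\,dt=\frac{16}{15}|y-z|^{5/2}$. In the setting of Proposition 3.3,

$$J(\epsilon)=\frac{16\sqrt2}{15}\,\frac{(1-\epsilon)^{5/2}}{\sqrt\epsilon}\,\min_c\int_\Sigma|m-c|^{5/2}\frac{p}{\sqrt g}\,dS.\tag{3}$$

The exponent is $5/2$ because a larger error on $\Sigma$ also spreads over a wider layer.

### 3.2 CLASSIFICATION TASK: CROSS-ENTROPY LOSS

Substituting $q=z\pm t^2$ and integrating by parts gives

$$W(y,z)=2\int_{\min(y,z)}^{\max(y,z)}\frac{|y-q|\sqrt{|q-z|}}{q(1-q)}\,dq.$$

The rate in $\eta$ is the same as for regression. Errors near probabilities $0$ and $1$ receive more weight.

## 4 ESTIMATION CONSTRUCTION

We next give a certified predictor that requires no knowledge of the geometry of $\Sigma$. Let $\hat\mu_a:\Omega\to I$ be $L$-Lipschitz estimates with $\sup|\hat\mu_a-\mu_a|\le\zeta$, and put $\hat\delta=\hat\mu_1-\hat\mu_0$. For an observation $(x,a)$, the two values $\hat\mu_0,\hat\mu_1$ are obtained by evaluating the estimated predictor at that observation and at its fitted counterfactual.

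Let $\Lambda$ be a Lipschitz constant of $Q_\epsilon$ on $I^2$ for the maximum norm, valid for all $\epsilon$ (Lemma 1). For squared loss, $\Lambda=1$. First soft-threshold the gap:

$$\tau=\Big(\frac{\Lambda+1}{\epsilon}+1\Big)L\eta+2\zeta,\qquad
\psi_0=Q_\epsilon(\hat\mu_0,\hat\mu_1),\qquad
\psi_1=\psi_0+\epsilon\operatorname{sgn}(\hat\delta)\,(|\hat\delta|-\tau)_+.\tag{4}$$

Then clip to a band around the midpoint $c_I$ of $I$ that opens quadratically away from the ties:

$$\hat\phi_a=\operatorname{clip}(\psi_a;c_I,R),\qquad R=\frac{\epsilon\,(|\hat\delta|-\tau-2L\eta)_+^2}{4L\eta}.$$

**Theorem 4.1.** *Under Assumption 1, for all $\epsilon\in(0,1]$ and $\eta>0$, the predictor $\hat\phi$ satisfies (2), with the true $\mu$, whenever $|u-v|\le\eta$. Moreover,*

$$\mathcal E(\hat\phi)\le F_0(\epsilon)+C(\eta+\zeta)+C\,P\Big(|\delta|\le C\big(\zeta+\sqrt{\eta/\epsilon}\big)\Big),$$

*where $C$ depends only on $L$, $I$ and the loss.*

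Assumption 2 implies $P(|\delta|\le t)\le Ct$ (Lemma 3), so the additional risk is $O(\zeta+\sqrt{\eta/\epsilon})$. If there are no ties, it is $O(\zeta+\eta)$ for fixed $\epsilon$.

## 5 FINITELY MANY CAUSAL MODELS

The set $\mathcal T_\eta$ is infinite and contains discontinuous maps. An analyst may instead hold a short list of smooth models, as in Russell et al. (2017). We determine how long the list must be for the square-root cost to appear.

### 5.1 TWO MODELS

**Theorem 5.1.** *Under Assumption 1, for all $\epsilon\in(0,1]$ and any $T,T'\in\mathcal T_\eta$, some predictor satisfies (1) for both $T$ and $T'$ and has*

$$\mathcal E(\phi)\le F_0(\epsilon)+C\eta+C\,P(|\delta|\le C\eta/\epsilon),$$

*where $C$ depends only on $L$, $I$ and the loss.*

Under Assumption 2, the additional risk is $O(\eta/\epsilon)$, however irregular the two models are.

### 5.2 THREE MODELS

Write $\omega=\min\{1,\sqrt{\eta/\epsilon}\}$, with $\omega=1$ at $\epsilon=0$.

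**Theorem 5.2.** *Suppose Assumptions 1 and 2 hold and a sloped tie exists. There are two smooth $P$-preserving flows, with time-$\eta$ maps $T^1_\eta,T^2_\eta\in\mathcal T_\eta$, that have the following property. For every $\gamma\in(0,1)$ there is $c>0$ such that, whenever $0<\eta\le c$ and $0\le\epsilon\le1-\gamma$, every predictor satisfying (1) for $\mathrm{id}$, $T^1_\eta$ and $T^2_\eta$ obeys*

$$\mathcal E(\phi)\ge F_0(\epsilon)+c\,\omega,\qquad P\big(|\delta|\le\omega,\ |\phi_0-\mu_0|\ge c\big)\ge c\,\omega.$$

*Both conclusions persist if $c\eta$ is added to the right side of (1).*

One alternative model moves along the ties and creates the error. The other moves across them and spreads it. Theorem 5.1 shows that a single alternative cannot do both.

The plug-in predictor built from the fitted model and the true $\mu$ is $\phi^\epsilon$, and it has $|\phi_0^\epsilon-\mu_0|\le|\delta|$. By the second conclusion, it violates any fixed budget below $1$ under one of these three models once $\eta$ is small.

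Combining Theorems 4.1 and 5.2 gives the order of the frontier uniformly, down to exact fairness.

**Corollary 5.3.** *In the setting of Theorem 5.2, for all small $\eta>0$ and all $\epsilon\in[0,1-\gamma]$,*

$$c\min\{1,\sqrt{\eta/\epsilon}\}\le F_\eta(\epsilon)-F_0(\epsilon)\le C\min\{1,\sqrt{\eta/\epsilon}\}.$$

## 6 EXAMPLE

We add one covariate to the synthetic regression model of Anonymous (2026). Let $U$ be uniform on $[-1,1]^2$, let $\pi_1=1/2$, and set

$$X=(U_1+A,\;U_2),\qquad Y=X_1^2+U_1+bX_2+\xi,$$

where $\xi$ is independent centered noise with finite variance. Then $\delta(u)=2u_1+1$. The ties form the segment $u_1=-1/2$, on which $g=2$, $p=1/4$ and $m=bu_2-1/4$. Since $\min_c\int_{-1}^1|t-c|^{5/2}dt=4/7$, equation (3) gives

$$F_\eta(\epsilon)=\frac7{12}(1-\epsilon)^2+\frac{16}{105}\,|b|^{5/2}(1-\epsilon)^{5/2}\sqrt{\frac\eta\epsilon}+o(\sqrt\eta).$$

In the fitted model, the new covariate is unaffected by $A$ and changes neither the Bayes gap nor the oracle frontier. Yet for every $b\ne0$, the possibility that $A$ shifts it slightly raises the cost of certification from $O(\eta)$ to order $\sqrt\eta$.

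## 7 DISCUSSION

With a known generator, the cost of a relative budget falls on individuals with large Bayes gaps, and ties pay nothing. The additional cost of causal uncertainty is distributed in the opposite way. Its leading term comes from a thin layer of near-ties, many of whom incur errors that do not shrink with $\eta$.

The result concerns the literal promise made to every individual, and it also indicates how to weaken that promise. The plug-in predictor satisfies (2) up to an additive $(\Lambda+1)L\eta$, whereas Theorem 5.2 shows that a sufficiently small multiple of $\eta$ does not remove the square-root cost. Alternatively, when $\zeta=0$, the predictor $\psi$ has additional risk $O(\eta)$ and, under Assumption 2, meets the budget outside a set of probability $O(\eta/\epsilon)$. A designer can thus avoid the square-root cost by stating an additive tolerance or by exempting near-ties.

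## REFERENCES

Anonymous. Counterfactual fairness and utility trade-offs: Characterizing the Pareto frontier. Submission to ICLR 2027, 2026.

Evgenii Chzhen and Nicolas Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Annals of Statistics*, 50(4), 2022.

Marie Generali Lince, Solenne Gaucher, Jill-Jênn Vie, and Patrick Loiseau. Counterfactually fair regression via optimal transport. arXiv:2605.28251, 2026.

Alexander S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

Niki Kilbertus, Philip J. Ball, Matt J. Kusner, Adrian Weller, and Ricardo Silva. The sensitivity of counterfactual fairness to unmeasured confounding. In *UAI*, 2019.

Matt J. Kusner, Joshua Loftus, Chris Russell, and Ricardo Silva. Counterfactual fairness. In *NeurIPS*, 2017.

Edward J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

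Arash Nasr-Esfahany and Emre Kıcıman. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.

Hamed Nilforoshan, Johann Gaebler, Ravi Shroff, and Sharad Goel. Causal conceptions of fairness and their consequences. In *ICML*, 2022.

Chris Russell, Matt J. Kusner, Joshua Loftus, and Ricardo Silva. When worlds collide: Integrating different counterfactual assumptions in fairness. In *NeurIPS*, 2017.

Shrey Shah. Elicited adaptation: Auditable localized fairness via pairwise queries. arXiv:2611.19686, 2026.

Peter Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

Zeyu Zhou, Tianci Liu, Ruqi Bai, Jing Gao, Murat Kocaoglu, and David I. Inouye. Counterfactual fairness by combining factual and counterfactual predictions. In *NeurIPS*, 2024.

## A PROOFS

We regard predictors and $\mu$ as functions on $Z=\Omega\times\{0,1\}$ when convenient.

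### A.1 AUXILIARY LEMMAS

The first lemma is essentially the stability lemma of Anonymous (2026).

**Lemma 1.** *Both $Q_\epsilon(y_0,y_1)$ and $Q_\epsilon(y_0,y_1)+\epsilon(y_1-y_0)$ lie between $y_0$ and $y_1$. The map $Q_\epsilon$ is Lipschitz on $I^2$, uniformly in $\epsilon$ and $\pi_1$.*

*Proof.* Let $H$ be the $q$-derivative of the objective defining $Q_\epsilon$. Since $\partial_zB(y,z)$ has the sign of $z-y$, the root of $H$ lies between $y_0$ and $y_1-\epsilon(y_1-y_0)$. This proves the first claim. For both losses $\partial_qH\ge1$. At the root all arguments of $B$ lie in $I$, so $\partial_{y_0}H$ and $\partial_{y_1}H$ are uniformly bounded. The implicit function theorem proves the second claim. □

In particular, the oracle's cost at $u$ is at most $C\delta(u)^2$.

**Lemma 2.** *Let $\psi$ be given by (4). Put $t=|\hat\delta|$ and define the core $\mathcal C=\{t<\tau+2L\eta\}$. For $|u-v|\le\eta$, write $\beta=\epsilon|\mu_1(v)-\mu_0(u)|$. Then:*

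*(a) $\beta\ge\epsilon\big(\max\{t(u),t(v)\}-L\eta-2\zeta\big)_+$.*

*(b) Either $|\psi_1(v)-\psi_0(u)|\le\beta-L\eta$, or both $u,v\in\mathcal C$ and $|\psi_1(v)-\psi_0(u)|\le\Lambda L\eta$.*

*(c) $\psi$ is $I$-valued and $|\psi_a-\phi_a^\epsilon|\le C(\eta+\zeta)$, uniformly in $\epsilon$.*

*Proof.* The number $\mu_1(v)-\mu_0(u)$ is within $L\eta+2\zeta$ of both $\hat\delta(u)$ and $\hat\delta(v)$, which gives (a). Since $\psi_0$ is $\Lambda L$-Lipschitz,

$$|\psi_1(v)-\psi_0(u)|\le\Lambda L\eta+\epsilon(t(v)-\tau)_+.$$

If $t(v)\ge\tau$, the right side equals $\epsilon(t(v)-L\eta-2\zeta)-L\eta\le\beta-L\eta$. Otherwise it equals $\Lambda L\eta$, and $u,v\in\mathcal C$ because $t$ is $2L$-Lipschitz. This proves (b).

Finally, $\psi_1$ lies between $\psi_0$ and $\psi_0+\epsilon\hat\delta$, and is within $\epsilon\tau\le C(\eta+\zeta)$ of the latter. Lemma 1 gives (c). □

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, fix $K>0$, and let $n=\nabla\delta/|\nabla\delta|$. Define*

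$$\Sigma_\eta=\{s\in\Sigma:\operatorname{dist}(s,\partial\Omega)>K\sqrt\eta\},\qquad N_\eta=\{s+\sqrt\eta\,r\,n(s):s\in\Sigma_\eta,\ |r|\le K\}.$$

*For small $\eta$, the pair $(s,r)$ gives coordinates on $N_\eta\subset\Omega$ in which, uniformly,*

$$dP=\sqrt\eta\,(p(s)+o(1))\,dS\,dr,\qquad \delta=\sqrt\eta\,g(s)r+O(\eta),\qquad \mu_a=m(s)+O(\sqrt\eta).$$

*Moreover, $S(\Sigma\setminus\Sigma_\eta)\to0$, and the points within $K\sqrt\eta$ of $\Sigma$ but outside $N_\eta$ have probability $o(\sqrt\eta)$. Also $P(|\delta|\le t)\le Ct$ for all $t>0$.*

*Proof.* Near the compact set $\Sigma$, the zero set of $\delta$ in $\mathbb R^d$ is a smooth hypersurface $\tilde\Sigma$. Its tubular coordinates $(s,x)\mapsto s+xn(s)$ have Jacobian $1+O(|x|)$. This and Taylor's theorem give the display.

We have $S(\Sigma\setminus\Sigma_\eta)\to S(\Sigma\cap\partial\Omega)=0$. A point within $K\sqrt\eta$ of $\Sigma$ has $|x|\le K\sqrt\eta$, and its foot $s\in\tilde\Sigma$ is within $2K\sqrt\eta$ of $\Sigma$. The area of such feet outside $\Sigma_\eta$ tends to zero, which gives the $o(\sqrt\eta)$ bound. The last claim follows from the same coordinates and $\operatorname{dist}(\cdot,\Sigma)\le C|\delta|$. □

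### A.2 PROOF OF PROPOSITION 3.1

For the first claim, take $v=Tu$.

For the converse, fix $|u-v|<\eta$ and $0<r<(\eta-|u-v|)/2$. Let $D_u,D_v$ be the $r$-balls around $u,v$ in $\Omega$. Let $\phi_0^r(u)$ and $\phi_1^r(v)$ be the $P$-averages of $\phi_0$ over $D_u$ and of $\phi_1$ over $D_v$. We claim that

$$|\phi_1^r(v)-\phi_0^r(u)|\le\epsilon\big(|\mu_1(v)-\mu_0(u)|+2Lr\big).\tag{5}$$

Suppose $\phi_1^r(v)-\phi_0^r(u)$ exceeds the right side; the other sign is symmetric. There are sets $E\subset D_u$ and $E'\subset D_v$ of positive measure on which $\phi_0\le\phi_0^r(u)$ and $\phi_1\ge\phi_1^r(v)$, respectively. Since $P$ has no atoms, we may shrink them to be disjoint and of equal positive measure.

Any two atomless standard Borel probability spaces are isomorphic (Kechris, 1995, Theorem 17.41), so there is a measure-preserving bijection $E\to E'$. Extend it by its inverse on $E'$ and by the identity elsewhere. The resulting map belongs to $\mathcal T_\eta$ and violates (1) on $E$. This proves (5).

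Set $\tilde\phi_a=\limsup_k\phi_a^{1/k}$. By Lebesgue differentiation, $\tilde\phi=\phi$ almost everywhere. By (5), it satisfies (2) for all $|u-v|<\eta$. □

### A.3 PROOF OF THEOREM 3.2

Constants in this proof may depend on $\epsilon$. Take $K$ large enough that $\epsilon gK^2/2\ge|I|$ on $\Sigma$, where $|I|$ is the length of $I$. For $h\in\mathcal H_\epsilon$, put

$$w_h(s,r)=B\Big(m(s),\operatorname{clip}\big(m(s);h(s),\tfrac12\epsilon g(s)r^2\big)\Big).$$

This function is bounded uniformly in $h$ and vanishes for $|r|\ge K$. A change of variables gives

$$J_h:=\int_\Sigma\int_{-K}^Kw_h\,dr\;p\,dS=\sqrt{2/\epsilon}\int_\Sigma W(m,h)\frac p{\sqrt g}\,dS.$$

Thus $J(\epsilon)=\inf_hJ_h$.

A *chain* is a sequence $z_i=(u_i,a_i)\in Z$, $0\le i\le k$, with alternating labels and $|u_i-u_{i-1}|\le\eta$. Its *cost* is $\sum_i|\mu(z_i)-\mu(z_{i-1})|$. The cost of a step is within $L\eta$ of the value of $|\delta|$ at either endpoint.

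**Lower bound.** Let $\phi$ be certified and $I$-valued, modified as in Proposition 3.1. Taking $u=v$ in (2) shows that $\phi_0=\phi_1$ on $\Sigma$. Call this common restriction $h$. Applying (2) to pairs of ties shows that $h\in\mathcal H_\epsilon$.

Let $u=s+\sqrt\eta\,r\,n(s)\in N_\eta$. Divide the segment from $s$ to $u$ into $k=\lfloor|r|/\sqrt\eta\rfloor+1$ equal steps, each shorter than $\eta$. Alternate the labels so that the last is $a$. By Lemma 3, this chain costs

$$\sum_{i=1}^k\Big(\sqrt\eta\,g(s)|r|\frac ik+O(\eta)\Big)=\tfrac12g(s)r^2+O(\sqrt\eta).$$

Summing (2) along it gives $|\phi_a(u)-h(s)|\le\frac12\epsilon g(s)r^2+O(\sqrt\eta)$. Hence

$$B(\mu_a(u),\phi_a(u))\ge w_h(s,r)-O(\sqrt\eta).$$

Outside $N_\eta$, the pointwise cost of $\phi$ is at least the oracle's. The oracle's total cost on $N_\eta$ is $O(\eta^{3/2})$. By Lemma 3, uniformly in $\phi$,

$$\mathcal E(\phi)\ge F_0(\epsilon)+\sqrt\eta\,(J_h-o(1))\ge F_0(\epsilon)+\sqrt\eta\,(J(\epsilon)-o(1)).$$

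**Upper bound.** Fix $h\in\mathcal H_\epsilon$ with radius $\rho$. Constants may now depend on $\rho$. Following McShane (1934), define the envelopes

$$\phi^+(z)=\inf\{h(u_0)+\epsilon\cdot\text{cost}\},\qquad \phi^-(z)=\sup\{h(u_0)-\epsilon\cdot\text{cost}\},$$

over chains with $u_0\in\Sigma$ that end at $z$. They are finite because $\Omega$ is convex. They are Borel because, by compactness, the extremum over chains with a fixed number of steps is semicontinuous. Appending a step shows that both satisfy (2) for $|u-v|\le\eta$.

*Step 1: leaving the ties is expensive.* Put $\Gamma_M(t)=(t-L\eta)_+^2/(2M\eta)$. If $\delta$ changes by at most $M\eta$ in a step, then $\Gamma_M(|\delta|)$ changes by at most $(\max|\delta|-L\eta)_+$, with the maximum over the two endpoints. This is at most the cost of the step. A chain of such steps therefore satisfies

$$\text{cost}\ge\Gamma_M(|\delta(u_k)|)-\Gamma_M(|\delta(u_0)|).\tag{6}$$

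The value $M=2L$ is always allowed.

Call a chain *cheap* if $u_0\in\Sigma$ and $\epsilon\cdot\text{cost}\le|I|+1$. By (6) applied to initial segments, $|\delta|=O(\sqrt\eta)$ along a cheap chain. Enlarge $K$ so that all cheap chains stay within $K\sqrt\eta$ of $\Sigma$. Any other chain contributes at least $\max I+1$ to the infimum defining $\phi^+$, and at most $\min I-1$ to the supremum defining $\phi^-$.

*Step 2: cheap chains respect $h$.* For a cheap chain, let $s_i$ be a point of $\Sigma$ nearest to $u_i$. For small $\eta$, we have $|s_i-s_{i-1}|\le\rho$. We use a shortcut and packing argument, of the kind also used by Shah (2026).

Choose indices $0=i_0<\dots<i_l=k$ with $|s_{i_j}-s_{i_{j-1}}|\le\rho$ and with $l$ minimal. By minimality, the points $s_{i_0},s_{i_2},s_{i_4},\dots$ are pairwise more than $\rho$ apart. Thus $l$ is bounded in terms of $\rho$ and $\Omega$. Since $|m(s_i)-\mu(z_i)|\le LK\sqrt\eta$,

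$$|h(s_0)-h(s_k)|\le\epsilon\sum_{j=1}^l|m(s_{i_j})-m(s_{i_{j-1}})|\le\epsilon\cdot\text{cost}+O(\sqrt\eta).\tag{7}$$

*Step 3: the two costs add.* Consider a cheap chain ending at $u=s+\sqrt\eta\,r\,n(s)\in N_\eta$. Let $j$ be the last index with $|\delta(u_j)|\le\eta^{3/4}$. Every later step costs at least $\eta^{3/4}-L\eta$, so there are $O(\eta^{-3/4})$ such steps. Hence $u_j,\dots,u_k$ and $s_j$ lie within $O(\eta^{1/4})$ of $s$.

On that neighborhood, $\delta$ is $M$-Lipschitz with $M=g(s)+O(\eta^{1/4})$. By (6), the part of the chain after $j$ costs at least

$$\Gamma_M(|\delta(u)|)-\Gamma_M(\eta^{3/4})=\tfrac12g(s)r^2-o(1).$$

Apply (7) to the part up to $j$, and use $|h(s_j)-h(s)|=O(\eta^{1/4})$. With $R=\frac12\epsilon g(s)r^2$, we obtain

$$\epsilon\cdot\text{cost}\ge|h(u_0)-h(s)|+R-o(1).$$

Consequently, uniformly on $N_\eta$,

$$\phi^+\ge\min\{h(s)+R,\ \max I\}-o(1),\qquad \phi^-\le\max\{h(s)-R,\ \min I\}+o(1).\tag{8}$$

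*Step 4: gluing.* Take $\psi$ and $\mathcal C$ from Lemma 2 with $\hat\mu=\mu$ and $\zeta=0$. Every point of $\mathcal C$ is within $O(\eta)$ of $\Sigma$. With either label, it is reached from $\Sigma$ by a chain with $O(1)$ steps and cost $O(\eta)$. Thus $\phi^+-\phi^-\le\kappa$ on the core, for some $\kappa=C\eta$. Define

$$\phi=\min\big\{\phi^+-\kappa,\ \max\{\psi,\phi^-\}\big\}.$$

On the core, $\phi=\phi^+-\kappa$, so (2) holds for nearby pairs inside the core. For every other nearby pair, $\psi$ satisfies (2) by Lemma 2(b), as do $\phi^+-\kappa$ and $\phi^-$. Maxima and minima preserve (2). Hence $\phi$ is certified, and so is its projection onto $I$, which we use from now on.

At distance more than $K\sqrt\eta$ from $\Sigma$, Step 1 gives $\phi=\psi$ for small $\eta$. This region contributes at most $F_0(\epsilon)+O(\eta)$ by Lemma 2(c).

On $N_\eta$ we have $\psi=m(s)+o(1)$, so (8) gives

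$$\min\{m(s),h(s)+R\}-o(1)\le\phi\le\max\{m(s),h(s)-R\}+o(1).$$

Up to $o(1)$, the value of $\phi$ thus lies between $m(s)$ and $\operatorname{clip}(m(s);h(s),R)$. Therefore $B(\mu_a,\phi_a)\le w_h+o(1)$ on $N_\eta$. The remaining points have probability $o(\sqrt\eta)$ by Lemma 3. It follows that

$$\limsup_{\eta\to0}\frac{F_\eta(\epsilon)-F_0(\epsilon)}{\sqrt\eta}\le J_h.$$

Taking the infimum over $h$ proves the expansion.

**The two final claims.** Positivity follows from Theorem 5.2, whose proof does not use this theorem.

If $m$ is locally constant, compactness gives $\rho>0$ such that $m(s)=m(s')$ whenever $|s-s'|\le\rho$. Use the construction above with $h=m$. Then $h(s_i)$ is constant along each cheap chain. For $s$ a nearest tie to $u$, (6) gives

$$\phi^+\ge\min\{m(s)+\epsilon\Gamma_{2L}(|\delta(u)|),\ \max I+1\},$$

with the symmetric bound for $\phi^-$. Also $|\psi_a(u)-m(s)|\le C(|\delta(u)|+\eta)$. Since $\Gamma_{2L}$ is quadratic, $\phi=\psi$ wherever $|\delta|\ge C'\eta$, for a large enough $C'$. The other points have probability $O(\eta)$, so $\mathcal E(\phi)\le F_0(\epsilon)+O(\eta)$. □

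### A.4 PROOF OF PROPOSITION 3.3

At $\epsilon=1$, take $h=m$. Let $\epsilon<1$ and $h\in\mathcal H_\epsilon$. On each level set of $m$, the function $h$ is locally constant and hence constant. Thus $h=f\circ m$. The function $f$ is continuous on the interval $m(\Sigma)$, because $h$ and $m$ are continuous and $\Sigma$ is compact.

Let $y\in m(\Sigma)$ with $y<\max m$. Since $\Sigma$ is connected, $\{m>y\}$ has a boundary point in $\Sigma$, at which $m=y$. Approaching that point gives $y_j\downarrow y$ with $y_j>y$ and

$$|f(y_j)-f(y)|\le\epsilon(y_j-y).$$

For $y<y'$ in $m(\Sigma)$, the largest $x\in[y,y']$ satisfying $|f(x)-f(y)|\le\epsilon(x-y)$ must therefore be $y'$. So $f$ is $\epsilon$-Lipschitz.

Extend $f$ to an $\epsilon$-Lipschitz map $\mathbb R\to I$, and let $c$ be its fixed point. Since $|f(y)-c|\le\epsilon|y-c|$, the number $\epsilon y+(1-\epsilon)c$ lies between $y$ and $f(y)$. The function $W(y,z)$ increases as $z$ moves away from $y$. Hence $\epsilon m+(1-\epsilon)c$, which belongs to $\mathcal H_\epsilon$, is at least as good as $h$. A best $c\in I$ exists by continuity. □

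### A.5 PROOF OF THEOREM 4.1

Fix $|u-v|\le\eta$ and use the notation of Lemma 2. If $u,v\in\mathcal C$, then $R(u)=R(v)=0$ and both predictions equal $c_I$.

Otherwise $|\psi_1(v)-\psi_0(u)|\le\beta$ by Lemma 2(b). Since $|t(u)-t(v)|\le2L\eta$, Lemma 2(a) also gives

$$|R(v)-R(u)|\le\epsilon\big(\max\{t(u),t(v)\}-\tau-2L\eta\big)_+\le\beta.$$

The value $\hat\phi_a$ is the median of $c_I-R$, $\psi_a$ and $c_I+R$. The median is $1$-Lipschitz for the maximum norm, so (2) holds.

We have $\hat\phi=\psi$ wherever $R\ge|I|/2$. The two can therefore differ only where

$$|\delta|\le2\zeta+\tau+2L\eta+\sqrt{2L|I|\eta/\epsilon}.$$

For $\eta\le\epsilon$, the right side is at most $C(\zeta+\sqrt{\eta/\epsilon})$. For $\eta>\epsilon$, the event in the theorem has probability one once $C\ge|I|$. Since $B$ is bounded and Lipschitz on $I^2$, Lemma 2(c) gives the risk bound. □

### A.6 PROOF OF THEOREM 5.1

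Let $\nu$ be the product of $P$ and the uniform law on $\{0,1\}$. Define a $\nu$-preserving bijection of $Z$ by

$$\Phi(u,0)=(Tu,1),\qquad\Phi(v,1)=(T'^{-1}v,0).$$

Both budgets hold if, for all $z$,

$$|\phi(\Phi z)-\phi(z)|\le\beta(z):=\epsilon|\mu(\Phi z)-\mu(z)|.$$

For $k\in\mathbb Z$, let $D_k(z)$ be the sum of $\beta$ over the $|k|$ orbit steps between $z$ and $\Phi^kz$. With $\psi$ from Lemma 2 at $\hat\mu=\mu$ and $\zeta=0$, set

$$\phi(z)=\inf_{k\in\mathbb Z}\{\psi(\Phi^kz)+D_k(z)\}.$$

Then $\min I\le\phi\le\psi$. Both budgets hold because $|D_k(z)-D_{k-1}(\Phi z)|=\beta(z)$.

Suppose $\phi(z)<\psi(z)$. For some $k\ne0$, the absolute increments of $\psi$ between $z$ and $\Phi^kz$ then sum to more than $D_k(z)$. By Lemma 2(b), a step with both ends in the core exceeds its budget by at most $\Lambda L\eta$. Every other step falls below its budget by at least $L\eta$. Hence more than a fraction $1/(\Lambda+1)$ of the first $|k|$ points of the forward or backward orbit of $z$ lie in $\mathcal C\times\{0,1\}$.

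The maximal ergodic inequality (Walters, 1982, Section 1.6) states that, for a measure-preserving map $\Phi$, a measurable set $E$ and $\alpha>0$,

$$\nu\Big\{z:\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}\mathbf 1_E(\Phi^iz)>\alpha\Big\}\le\frac{\nu(E)}\alpha.$$

Applying it to $\Phi$ and $\Phi^{-1}$ yields

$$\nu(\phi\ne\psi)\le2(\Lambda+1)P(\mathcal C)\le C\,P(|\delta|\le C\eta/\epsilon).$$

Lemma 2(c) and the boundedness of $B$ finish the proof. □

### A.7 PROOF OF THEOREM 5.2

**The flows.** Near a sloped tie $s_0$, complete $z_1=\delta$ and $z_2=\mu_0-\mu_0(s_0)$ to smooth coordinates $z$ centered at $s_0$. Let $q>0$ be the density of $P$ in these coordinates. Set

$$y_2=\int_0^{z_2}q(z_1,x,z_3,\dots,z_d)\,dx,\qquad y_i=z_i\quad(i\ne2).$$

Choose a cube $[-3r,3r]^d$ in the $y$-coordinates whose preimage lies in the interior of $\Omega$. On it, $P$ is Lebesgue measure, $\delta=y_1$, and $\partial\mu_0/\partial y_2=1/q\ge b$ for some $b>0$.

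Let $\chi$ be a smooth cutoff supported in the open cube and equal to $1$ on $[-2r,2r]^d$. The vector fields

$$V_1=\partial_2(\chi y_2)\,e_1-\partial_1(\chi y_2)\,e_2,\qquad V_2=-\partial_2(\chi y_1)\,e_1+\partial_1(\chi y_1)\,e_2$$

are divergence-free and equal $e_1,e_2$ on $[-2r,2r]^d$. Choose $\theta\in(0,1]$ so that each $\theta V_i$ has speed at most one in the original coordinates. Its time-$\eta$ map $T^i_\eta$, extended by the identity, belongs to $\mathcal T_\eta$. Put $\sigma=\theta\eta$, and assume $\sigma\le r/2$. Then $T_\eta^i(y)=y+\sigma e_i$ on $D=[-r,r]^d$.

**One step.** Let $\lambda=\min\{\gamma b/8,1/2\}$. Suppose the three budgets hold with additive tolerance $\lambda\sigma$. We may take $\phi$ to be $I$-valued, since projection only decreases the errors. For almost every $y\in D$ and $y'=y+\sigma e_i$, the constraints for $\mathrm{id}$ at $y'$ and for $T^i_\eta$ at $y$ give

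$$|\phi_0(y')-\phi_0(y)|\le\epsilon|\mu_0(y')-\mu_0(y)|+2\epsilon|y_1'|+2\lambda\sigma.\tag{9}$$

Only finitely many translates of (9) are used below, so null sets can be discarded. Write $f=\mu_0-\phi_0$.

**Along the ties.** If $y\in D$ and $0\le y_1\le\lambda\sigma$, then (9) gives

$$f(y+\sigma e_2)-f(y)\ge\gamma b\sigma-4\lambda\sigma\ge\gamma b\sigma/2.$$

Let $k=\lceil r/(2\sigma)\rceil$, so that $k\sigma\in[r/2,r]$, and put $\alpha=\gamma br/16$. If also $y_2\in[-r/2,0)$, summation gives

$$f(y+k\sigma e_2)-f(y)\ge4\alpha.\tag{10}$$

**Across the ties.** Let $w=w_0\omega$, with $w_0\le\min\{r,1\}$ to be chosen, and let $N=\{y\in D:0\le y_1\le w\}$. By (9), a step $\sigma e_1$ inside $N$ changes $f$ by at most $C\sigma+2\epsilon w$. Since $\epsilon\omega^2\le\eta$, up to $w/\sigma$ such steps change it by at most

$$Cw+2\epsilon w^2/\sigma\le Cw_0+2w_0^2/\theta.$$

Choose $w_0$ small enough that this is at most $\alpha$.

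Since $\omega\ge\sqrt\eta$ for $\eta\le1$, we have $w\ge2\sigma$ for small $\eta$. The set

$$E=\bigcup_{j=0}^{\lfloor w/\sigma\rfloor-1}[j\sigma,(j+\lambda)\sigma]\ \times\ [-r/2,0)\ \times\ [-r,r]^{d-2}$$

then has measure at least $c_1w$, where $c_1>0$ does not depend on $w_0$, $\eta$ or $\epsilon$. Moving both points in (10) across the slab shows that

$$f(y+k\sigma e_2)-f(y)\ge2\alpha\quad\text{for almost every }y\in E.$$

At one of these two points, $|f|\ge\alpha$. The sets $E$ and $E+k\sigma e_2$ are disjoint subsets of $N$, so

$$P(N\cap\{|f|\ge\alpha\})\ge c_1w.$$

As $|\delta|\le\omega$ on $N$, this proves the second conclusion.

**The risk.** Moving $\phi_1$ toward $\phi_0$ by at most $\lambda\sigma$ makes the pair feasible for the oracle's pointwise problem. Outside $N$, the cost of $\phi$ is therefore at least the oracle's cost minus $C\eta$. The oracle's total cost on $N$ is at most $Cw^3$. Hence

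$$\mathcal E(\phi)-F_0(\epsilon)\ge\pi_0\alpha^2c_1w-Cw^3-C\eta.$$

Decrease $w_0$ so that the second term is at most a quarter of the first. Since $w\ge w_0\sqrt\eta$, the same holds for the third term when $\eta$ is small. This proves the first conclusion. □
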